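# Generalized Vertex Cover with an Arbitrary Price List

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum generalized vertex cover problem we choose a set of vertices of a simple graph, pay for each chosen vertex, and pay for each edge an amount that depends on how many of its ends are chosen. Hassin and Levin classified the complexity of the problem when all vertices have one cost and all edges have one cost triple. We consider a fixed *price list*, that is, arbitrary finite sets of allowed rational vertex costs and edge cost triples. We show that every price list gives a problem that is polynomial or NP-hard, and we give an explicit criterion. The dichotomy holds more generally for every class of instances that is closed under graph lifts. The criterion can be tested in pseudo-polynomial time for integer price lists. When the prices are written in binary, testing it is PSPACE-hard, even if every vertex has unit cost.

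Categories and Subject Descriptors: G.2.2 [**Discrete Mathematics**]: Graph Theory

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Vertex cover, complexity classification, graph lifts, roof duality

## 1. *Introduction*

Let $G=(V,E)$ be a simple undirected graph. Each vertex $v$ has a rational cost $c(v)\ge0$. Each edge $e$ has a *type* $d(e)$, which is a triple of rationals $d_0(e)\ge d_1(e)\ge d_2(e)\ge0$. The MINIMUM GENERALIZED VERTEX COVER PROBLEM (GVC) of Hassin and Levin [2006] asks for a set $S\subseteq V$ of *upgraded* vertices that minimizes
$$\sum_{v\in S}c(v)+\sum_{e\in E}d_{|e\cap S|}(e).$$

In the uniform version (UGVC), all vertices cost $\beta$ and all edges have type $(1,\alpha,0)$. The classification of Hassin and Levin can be stated as follows: UGVC is NP-hard if $k\alpha<\beta<k(1-\alpha)$ for some integer $k\ge3$, and it is polynomial otherwise.

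A network may contain several kinds of stations and several kinds of links, and we ask what becomes of this classification in that case. A *price list* is a pair $(C,D)$, where $C$ is a finite nonempty set of vertex costs and $D$ is a finite set of types. The problem GVC$(C,D)$ is the restriction of GVC to instances with $c(v)\in C$ and $d(e)\in D$ for all $v$ and $e$.

The classifications of valued constraint satisfaction problems, by Cohen et al. [2006] for two values and by Thapper and Živný [2016] for finite costs on any finite domain, do not answer this question. In that model a cost function may be applied to a variable any number of times. Here every vertex has exactly one cost from $C$, and this restriction is what creates the polynomial regions of UGVC with $\alpha<\frac12$ and $\beta>0$. Pandey and Punnen [2018] showed that GVC is equivalent to unconstrained quadratic 0–1 programming and identified some solvable cases. Bar-Yehuda et al. [2010] extended the Nemhauser–Trotter theorem to the case $d_1=d_2=0$. We know of no classification for general price lists.

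Our dichotomy uses only one property of GVC$(C,D)$. A *$k$-lift* of an instance is obtained by replacing every vertex by $k$ copies, and every edge $uv$ by a perfect matching between the copies of $u$ and the copies of $v$. Costs and types are inherited. A class of instances is *closed under lifts* if it contains all lifts of its members. Price lists define such classes, and so do restrictions on degrees, lower bounds on the girth, and rules that determine the cost of a vertex from the types of its edges. An algorithm for a class is required to work only on members of the class.

We use the roof-duality relaxation of Hammer et al. [1984]. Its half-integrality and persistency extend the results of Nemhauser and Trotter [1975] on vertex cover. For vertex cover, the set of variables that are fractional in every optimal solution was studied by Picard and Queyranne [1977]. The connection between such relaxations and lifts is known from the study of message passing [Vontobel and Koetter 2005; Ruozzi and Tatikonda 2013].

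1.1. OUR RESULTS. We associate with each instance a subgraph, its *core*, which can be found by linear programming. If every component of the core has at most one cycle, then the instance is easy to solve. Our main hardness result is a converse: if a component of the core has two cycles, then GVC is NP-hard already on the lifts of this one instance. Hence GVC is polynomial or NP-hard on every class that is closed under lifts (Theorem 7). This gives a short derivation of the theorem of Hassin and Levin, and extends it to every prescribed set of degrees (Corollary 8).

For price lists, we show that the hard case occurs exactly when the prices can be balanced on a certain kind of tree, which we call a *fork*. For integer lists, a dynamic program tests this in pseudo-polynomial time (Theorem 12). With only two edge types, the answer already depends on divisibility relations among the prices (Example 14). Finally, we prove that for prices written in binary it is PSPACE-hard to decide whether a fork exists, even when $C=\{1\}$ (Theorem 18).

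## 2. *The Complexity of GVC on Classes Closed under Lifts*

2.1. THE CORE. The two *savings* of a type are $d_0-d_1$ and $d_1-d_2$. The type is *convex* if the first is larger, *concave* if the second is larger, and *linear* if they are equal. Denote the smaller saving by $a$ and the larger by $b$, and let
$$m=\frac{a+b}{2},\qquad w=\frac{b-a}{2}.$$
Let $\epsilon=-1$ for a concave type, and $\epsilon=1$ otherwise. Then $d_0-d_1=m+\epsilon w$ and $d_1-d_2=m-\epsilon w$. We apply the same terms and notation to edges.

For $s\in[-1,1]^V$ and an edge $e=uv$, define
$$g_e(s)=w_e|s_u+\epsilon_es_v|-m_e(s_u+s_v),\qquad \Phi(s)=\sum_{v\in V}c(v)s_v+\sum_{e\in E}g_e(s).$$
Represent a set $S$ by the vector that is $1$ on $S$ and $-1$ elsewhere. Upgrading one end of $e$ reduces $g_e$ by $2(d_0-d_1)$, and upgrading the second end reduces it by a further $2(d_1-d_2)$. Thus, on $\{-1,1\}^V$, the function $\Phi$ equals twice the GVC cost plus a constant. It is convex and piecewise linear. By a *minimizer* we mean a minimizer of $\Phi$ over the whole cube $[-1,1]^V$.

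The following lemma is known [Hammer et al. 1984] (see also Kolmogorov [2012]). We include a proof in our notation.

LEMMA 1. *(i) If $s$ is a minimizer, then so is $\operatorname{sign}(s)\in\{-1,0,1\}^V$.*

*(ii) If $s\in\{-1,0,1\}^V$ is a minimizer, then some optimal solution of GVC agrees with $s$ wherever $s_v\ne0$.*

PROOF. For $r\in[-1,1]$ and $0<\theta<1$, let $r^\theta=\operatorname{sign}(r)$ if $|r|>\theta$, and $r^\theta=0$ otherwise. Then $\int_0^1r^\theta d\theta=r$. The map $r\mapsto r^\theta$ is odd and nondecreasing, so $s_u^\theta+\epsilon s_v^\theta$ and $s_u+\epsilon s_v$ never have opposite signs. Therefore $\Phi(s)=\int_0^1\Phi(s^\theta)\,d\theta$ for every $s$ in the cube. Since $s^\theta=\operatorname{sign}(s)$ for all small $\theta$, (i) follows.

For (ii), let $t\in\{-1,1\}^V$ be optimal for GVC. Let $t'$ equal $s$ where $s$ is nonzero, and $t$ elsewhere. The point $y=(2s+t)/3$ has $y^\theta=t'$ for $\theta<\frac13$. Hence
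$$\tfrac13\Phi(t')+\tfrac23\Phi(s)\le\Phi(y)\le\tfrac13\Phi(t)+\tfrac23\Phi(s),$$
and $t'$ is optimal too. □

Let $Z$ be the set of vertices at which every minimizer is zero. The *core* $K$ is the graph on $Z$ formed by the convex and concave edges with both ends in $Z$. An instance is *thick* if some component of its core has more edges than vertices, and it is *thin* otherwise.

By maximizing and minimizing $s_v$ over the minimizers, we can decide in polynomial time whether $v\in Z$. If $v\notin Z$, we obtain by Lemma 1 a minimizer in $\{-1,0,1\}^V$ that is nonzero at $v$. For two minimizers $s,t\in\{-1,0,1\}^V$, the vector $\operatorname{sign}(2s+t)$ is a minimizer whose support is the union of their supports. So we can compute in polynomial time a minimizer $s^*\in\{-1,0,1\}^V$ whose zero set is exactly $Z$. We fix such an $s^*$.

We next describe the dual variables of the relaxation. *Shares* for an edge $e=uv$ are two numbers $\pi(u,e),\pi(v,e)\in[a_e,b_e]$. They must sum to $a_e+b_e$ if $e$ is concave, and must be equal otherwise. Equivalently, $\pi(u,e)=m_e-z_e$ and $\pi(v,e)=m_e-\epsilon_ez_e$ with $|z_e|\le w_e$. The *penalty* of $e$ is
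$$p_e(s)=g_e(s)+\pi(u,e)s_u+\pi(v,e)s_v=w_e|s_u+\epsilon_es_v|-z_e(s_u+\epsilon_es_v)\ge0 .$$
For any choice of shares,
$$\Phi(s)=\sum_{v\in V}\Big(c(v)-\sum_{e\ni v}\pi(v,e)\Big)s_v+\sum_{e\in E}p_e(s).\tag{1}$$

An edge is *strict* if its shares lie in the open interval $(a_e,b_e)$. A vector $s$ *satisfies* $e$ if $s_u=-\epsilon_es_v$, and *violates* it otherwise. A strict edge has penalty zero exactly when it is satisfied. Substituting $z_e=\pm\epsilon_ew_e$ gives two more facts:
$$\text{if }\pi(u,e)=d_1-d_2,\text{ then }\pi(v,e)=a_e,\text{ and }p_e(s)=0\text{ whenever }s_v=1;\tag{2}$$
$$\text{if }\pi(u,e)=d_0-d_1,\text{ then }\pi(v,e)=b_e,\text{ and }p_e(s)=0\text{ whenever }s_v=-1.\tag{3}$$

LEMMA 2. *There are rational shares with the following properties.*

*(i) Every edge of $K$ is strict.*

*(ii) If $u\in Z$ and $e=uv\notin E(K)$, then $\pi(u,e)=d_0(e)-d_1(e)$ when $s^*_v=-1$, and $\pi(u,e)=d_1(e)-d_2(e)$ otherwise.*

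*(iii) The shares at each $u\in Z$ sum to $c(u)$.*

*Moreover, no $\pm1$ vector satisfies all the edges of a component of $K$.*

PROOF. Define the shares of the edges outside $K$ by (ii), and arbitrarily on edges with no end in $Z$. For $r\in[-1,1]^Z$, extended by zeros, let $\Psi(r)=\Phi(s^*+r)-\Phi(s^*)$. By (2) and (3),
$$\Psi(r)=\sum_{u\in Z}f_ur_u+\sum_{e=uv\in E(K)}w_e|r_u+\epsilon_er_v|,$$
where
$$f_u=c(u)-\sum_{e\ni u,\ e\in E(K)}m_e-\sum_{e\ni u,\ e\notin E(K)}\pi(u,e).$$
By the definition of $Z$, we have $\Psi(r)>0$ for $r\ne0$. The expression for $\Psi$ is positively homogeneous. By compactness, it stays nonnegative on $\mathbb R^Z$ when every $w_e$ is replaced by $(1-\eta)w_e$, for some rational $\eta\in(0,1)$.

Zero is then a subgradient of the modified function at the origin. This means that there are numbers $z_e$, with $|z_e|\le(1-\eta)w_e$, such that
$$\sum_{u\in Z}f_ur_u+\sum_{e=uv\in E(K)}z_e(r_u+\epsilon_er_v)=0\quad\text{for all }r.$$
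These conditions form a rational linear system, so we may take the $z_e$ rational. They define strict shares on $K$, and the vanishing of the coefficient of $r_u$ is (iii).

We now have $\Psi(r)=\sum_{e\in E(K)}p_e(r)$. A $\pm1$ vector satisfying a whole component, extended by zeros, would give $r\neq0$ with $\Psi(r)=0$, a contradiction. □

In particular, every component of the core contains a convex edge, since a constant vector satisfies all concave edges. In the other direction, shares can certify that a subgraph lies in the core.

LEMMA 3. *Suppose that, for some choice of shares, one vector $s^\circ$ minimizes every term of (1) over the cube. Let $F$ be a connected subgraph that consists of strict edges and contains a cycle with an odd number of convex edges. Then $F$ is contained in the core.*

PROOF. Every minimizer $s$ must also minimize every term of (1), so it satisfies all the edges of $F$. Going around the cycle gives $s_v=-s_v$ at its vertices. By connectivity, $s$ vanishes on $F$. □

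2.2. THIN AND THICK INSTANCES. Fix the shares of Lemma 2, and let lifted edges inherit them. If $L$ is a lift of a subgraph of $K$, let $\operatorname{pen}(L)$ denote the minimum total penalty of its edges over all $\pm1$ vectors.

LEMMA 4. *Consider a $k$-lift of the instance, with objective function $\tilde\Phi$. Let $\tilde K$ consist of the copies of the vertices and edges of $K$. Then the minimum of $\tilde\Phi$ over $\pm1$ vectors is $k\Phi(s^*)+\operatorname{pen}(\tilde K)$.*

PROOF. Given a vector $\tilde s$ on the lift, let $s_v$ be its average over the copies of $v$. Since each $g_e$ is convex, $\tilde\Phi(\tilde s)\ge k\Phi(s)\ge k\Phi(s^*)$. Thus the vector that gives each copy of $v$ the value $s^*_v$ is a minimizer of $\tilde\Phi$. By Lemma 1, we may keep its nonzero values. When they are kept, Lemma 2 together with (2) and (3) shows that the only nonconstant terms of (1) are the penalties of $\tilde K$. These vanish at the minimizer. □

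LEMMA 5. *Thin instances can be recognized and solved in polynomial time.*

PROOF. Compute $Z$ and $s^*$, and inspect the components of $K$. By Lemma 1, we may fix the vertices outside $Z$ according to $s^*$. Each remaining term of the objective depends on one vertex of $Z$ or on one edge of $K$. In a thin instance, each component of $K$ has at most one cycle. For each component, try both values of a vertex on the cycle, and solve the remaining forest by dynamic programming. □

LEMMA 6. *For every fixed thick instance, GVC restricted to the lifts of that instance is NP-hard.*

PROOF. We reduce from MAXIMUM CUT in graphs of maximum degree 3, which is NP-hard [Yannakakis 1981]. For such a graph $H$, let $\operatorname{uncut}(H)$ be the minimum number of edges that a cut leaves uncut. Let $K_0$ be a component of the core with more edges than vertices. We construct a lift $L$ of $K_0$ such that
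$$\operatorname{pen}(L)=\kappa\cdot\operatorname{uncut}(H),\tag{4}$$
where $\kappa>0$ does not depend on $H$.

*The vertex gadget.* Let $T$ be a spanning tree of $K_0$, and let $\sigma$ be a $\pm1$ vector that satisfies $T$. There are at least two edges $e_1,e_2,\ldots$ outside $T$. Let $\nu_i=1$ if $\sigma$ violates $e_i$, and $\nu_i=0$ otherwise. By Lemma 2, we may assume that $\nu_1=1$.

Under a $\pm1$ vector, a violated edge $e$ of $K_0$ has penalty at most $4w_e$ and at least $\lambda=\min_{e'\in E(K_0)}2(w_{e'}-|z_{e'}|)>0$. Put
$$M=\lceil24w_{e_1}/\lambda\rceil,\qquad\rho=M^2|V(K_0)|,$$
and let $N>6\rho+6$ be a multiple of 6.

We define a lift $\Gamma$ of $K_0$ on $V(K_0)\times\mathbb Z_N^2$ by a voltage assignment (see Gross and Tucker [1977]). Orient the edges of $K_0$ arbitrarily. The copies of an edge $e$ from $u$ to $v$ join $(u,\xi)$ to $(v,\xi+\gamma_e)$, where
$$\gamma_e=(0,0)\ \ (e\in T),\qquad\gamma_{e_1}=(1,0),\qquad\gamma_{e_2}=(0,1),\qquad\gamma_{e_i}=(\nu_i,0)\ \ (i\ge3).$$
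The vector $\hat\sigma(v,(i,j))=(-1)^{i+\nu_2j}\sigma_v$ satisfies every edge of $\Gamma$.

Call $V(K_0)\times\{\xi\}$ a *cell*. A *row* is the union of the cells with a given second coordinate, and a *column* is the union of the cells with a given first coordinate. Each cell is connected by its copy of $T$. The cells of a row are joined cyclically by copies of $e_1$, and those of a column by copies of $e_2$.

*The graph $L$.* Take one copy of $\Gamma$ for each vertex $x$ of $H$. Assign to the edges of $H$ at $x$ different rows among the rows $0$, $N/3$ and $2N/3$.

For every edge $xy$ of $H$, choose a copy $u_xv_x$ of $e_1$ in the assigned row of the gadget of $x$, and a copy $u_yv_y$ in the assigned row of the gadget of $y$. Here $u_x$ and $u_y$ are the tails. Choose them so that $\hat\sigma(u_x)\ne\hat\sigma(u_y)$, which is possible because $\hat\sigma$ alternates along a row. We call these two edges *ports*. Replace them by the edges $u_xv_y$ and $u_yv_x$, which form the *junction* of $xy$.

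The resulting graph $L$ is a $k$-lift of $K_0$, with $k=N^2|V(H)|$. Let $\Gamma_x$ be the gadget of $x$ with its ports deleted. A row loses at most one edge, so every row and every column of $\Gamma_x$ is connected.

For $t\in\{-1,1\}^{V(H)}$, let $s^t$ equal $t_x\hat\sigma$ on each $\Gamma_x$. This vector satisfies all edges inside the gadgets. It satisfies both edges of the junction of $xy$ if $t_x\neq t_y$, and it violates both if $t_x=t_y$.

The *zone* of a junction consists of the vertices of its two gadgets that are within distance $\rho$ of an end of the corresponding port, with distances measured in $\Gamma$. An edge of $\Gamma$ changes the second coordinate by at most 1, and $N/3>2\rho+2$. Hence the zones are disjoint, and no edge of $L$ meets two of them.

*Some optimal vector agrees with a vector $s^t$ outside the zones.* Let $s$ attain $\operatorname{pen}(L)$. Replacing $s$ by $\hat\sigma$ on $\Gamma_x$ removes all penalties inside $\Gamma_x$. It adds at most $24w_{e_1}$ on the at most six junction edges at $\Gamma_x$. Therefore $s$ violates at most $M$ edges of $\Gamma_x$.

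Call a row or column of $\Gamma_x$ *clean* if it contains no violated edge. At most $M$ rows and at most $M$ columns are not clean, and $N>M$. On a clean row or column, $s=\hat\sigma$ or $s=-\hat\sigma$. Since every row meets every column, the sign is the same for all the clean ones, and we denote it by $t_x$. So $s$ differs from $s^t$ in at most $M^2$ cells of $\Gamma_x$, and hence in at most $\rho$ of its vertices.

Consider a component of the subgraph of $\Gamma_x$ induced by these vertices. If it contains an end of a port, then it lies in a zone. Otherwise, reversing its signs makes all the edges that meet it satisfied, and does not increase the penalty. After all such components are reversed, $s$ has the required form.

*The penalty of a zone.* For a vector that agrees with $s^t$ outside the zones, edges that meet no zone are satisfied. The zones can be optimized independently. Hence
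$$\operatorname{pen}(L)=\min_t\sum_{xy\in E(H)}\kappa_{xy}(t_x,t_y),$$
where $\kappa_{xy}(t_x,t_y)$ is the minimum penalty of the edges meeting the zone of $xy$ when the values outside the zone are given by $s^t$. If $t_x\ne t_y$, this minimum is zero.

Suppose that $t_x=t_y$, and name $x$ and $y$ so that $s^t(u_x)=1$ and $s^t(u_y)=-1$. Translations of $\mathbb Z_N^2$ are automorphisms of $\Gamma$ that preserve the penalty functions and the pair $\{\hat\sigma,-\hat\sigma\}$, and they act transitively on the copies of $e_1$. Translate each of the two gadgets so that the tail of its port is in the cell $(0,0)$. We obtain the same minimization problem for every junction and for both common values of $t_x$ and $t_y$. Denote its value by $\kappa$.

Each gadget is connected and is not contained in the zone. So there is a path that starts outside the zone in $\Gamma_x$, uses exactly one junction edge, ends outside the zone in $\Gamma_y$, and has all its inner vertices in the zone. The vector $s^t$ violates exactly one edge of this path. Every $\pm1$ vector with the same values at the two ends therefore violates an odd number of its edges. Thus $\kappa\ge\lambda>0$, and (4) is proved.

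Finally, extend $L$ to a $k$-lift of the whole instance by using the identity matching for every edge outside $K_0$. Each other component of $K$ lifts to $k$ disjoint copies of itself. By Lemma 4, the minimum of $\tilde\Phi$ over $\pm1$ vectors is
$$k\big(\Phi(s^*)+\operatorname{pen}(K-K_0)\big)+\kappa\cdot\operatorname{uncut}(H).$$
The lift has size $O(|V(H)|)$, and its optimal cost determines $\operatorname{uncut}(H)$. □

Lemmas 5 and 6 give the dichotomy.

THEOREM 7. *Let $\mathcal I$ be a class of GVC instances that is closed under lifts.*

(1) *If all the instances in $\mathcal I$ are thin, then GVC is polynomial on $\mathcal I$.*

(2) *Otherwise, GVC is NP-hard on $\mathcal I$, even on the lifts of a single member.*

This section has not used the signs of the costs or of the savings, so the theorem also holds for unconstrained quadratic 0–1 programming. It covers MINIMUM VERTEX COVER (type $(2,0,0)$ and $c(v)=1$) and MAXIMUM CUT (type $(2,0,0)$ and $c(v)=\deg(v)$) on every class of graphs that is closed under lifts.

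COROLLARY 8. *Let $\Delta$ be any set of nonnegative integers. On graphs whose degrees all belong to $\Delta$, UGVC is NP-hard if $k\alpha<\beta<k(1-\alpha)$ for some $k\in\Delta$ with $k\ge3$, and it is polynomial otherwise.*

PROOF. If such a $k$ exists, then the type $(1,\alpha,0)$ is convex, with $a=\alpha$ and $b=1-\alpha$. Take the complete graph on $k+1$ vertices, with all shares equal to $\beta/k$ and $s^\circ=0$. By Lemma 3, this instance is thick.

Conversely, suppose that some instance is thick. Then the type is convex, and some vertex meets at least three edges of the core. Let $k$ be its degree. By Lemma 2, $\beta$ is a sum of $k$ numbers in $[\alpha,1-\alpha]$, and at least three of them are in the interior of this interval. □

## 3. *The Complexity of GVC with a Fixed Price List*

By Theorem 7, it remains to determine which price lists admit a thick instance. Let $c_{\max}=\max C$, and let
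$$\Pi=\{d_1-d_2: d\in D\}\cup\{d_0-d_1: d\in D,\ b_d\le c_{\max}\}.$$
These will be the shares that a vertex of the core can receive from edges outside the core.

A *cluster* is a connected simple graph, possibly a single vertex, with vertex costs from $C$, concave edge types from $D$, and strict shares on its edges. In addition, finitely many *legs* (edges with only one end) are attached to its vertices. There are two kinds of legs.

—A *passive* leg has a share from $\Pi$.

—An *active* leg has a convex type $d\in D$ and a share in the open interval $(a_d,b_d)$.

We require that at every vertex the shares of the incident edges and legs sum to the cost of the vertex. A *fork* is a cluster that is a tree and has exactly three active legs.

LEMMA 9. *If GVC$(C,D)$ has a thick instance, then there is a cluster with at least three active legs.*

PROOF. Let $K_0$ be a component of the core with more edges than vertices, and take the shares of Lemma 2.

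We first show that $\pi(u,e)\in\Pi$ whenever $u\in Z$ and $e=uv\notin E(K)$. This is immediate unless $s^*_v=-1$. In that case, raise $s^*_v$ to 0. The term $g_e$ decreases by $m_e+w_e=b_e$. No other edge term increases, because $w\le m$ for every type. Since $s^*$ is a minimizer, $b_e\le c(v)\le c_{\max}$, as required.

Replace these edges by passive legs, and cut every convex edge of $K_0$ into two active legs. This splits $K_0$ into clusters, say $q$ of them. Each has an active leg, because $K_0$ is connected and contains a convex edge. If they were all trees with at most two active legs, then $K_0$ would have $|V(K_0)|-q$ concave edges and at most $q$ convex edges, contrary to its choice.

So some cluster has at least three active legs or contains a cycle. In the second case, take its 3-lift with a cyclic shift on one edge of the cycle and the identity matching on the other edges, copying all shares and legs. This lift is connected and has at least three active legs. □

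LEMMA 10. *If there is a cluster with at least three active legs, then there is a fork. If all the numbers in the price list are integers, then the shares of the fork can be chosen in $\frac13\mathbb Z$.*

PROOF. By scaling, we may assume that the list is integral. Summing the vertex equations shows that the total share of the active legs of any cluster is an integer.

Consider a walk around a cycle of a cluster, or along a path that starts and ends with two different active legs. To *push* an amount $\delta$ along it, at each of its vertices we add $\delta$ to the share through which it enters and subtract $\delta$ from the share through which it leaves. This preserves the sum of the shares at each vertex and on each edge.

When we push until some share first reaches an end of its interval, we can *cut* as follows.

—A concave edge whose shares have become $a$ and $b$ is replaced by two passive legs with these shares. Shares are nonnegative and sum to a vertex cost, so $b\le c_{\max}$. Thus $a,b\in\Pi$.

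—An active leg whose share has become $a$ or $b$ is declared passive. The share $a=d_1-d_2$ is always in $\Pi$. If the share is $b=d_0-d_1$, then again $b\le c_{\max}$, and so $b\in\Pi$.

After all such cuts, every component is a cluster.

Among the clusters with at least three active legs, choose one that minimizes the number of edges plus the number of active legs. Small pushes between legs can change the active shares in any direction that preserves their sum. So we may assume that
$$\text{no nonempty proper subset of the active legs has an integer total share.}\tag{5}$$

If the cluster has a cycle, push around it and cut. The active shares are unchanged, so by (5) all the active legs lie in one component. This contradicts minimality, and hence the cluster is a tree.

Regard the active legs as pendant edges, and let $T$ be the smallest subtree that contains them. Let $y_i$ be the share of leg $i$, and let $Q_i$ be the path in $T$ from this leg to the nearest vertex of degree at least three in $T$. Summing the vertex equations on one side of an edge shows that every share outside $T$ is an integer, and that every share on $Q_i$ is an integer plus or minus $y_i$.

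Suppose that there are at least four active legs. Some two of the paths, say $Q_1$ and $Q_2$, end at the same vertex $x$. Push along $Q_1\cup Q_2$ and cut. A cut on $Q_i$ can occur only when $y_i$ is an integer. The sum $y_1+y_2$ stays constant and by (5) is not an integer, so exactly one of the two paths is cut. The component of $x$ loses exactly one active leg, which contradicts minimality. Thus the cluster is a fork.

By pushing, we can give $y_1,y_2,y_3$ any values with the same integer sum $n$. The shares on $Q_i$ stay in their open intervals exactly when $y_i$ lies in an open interval $(l_i,l'_i)$, and this interval has integer ends. The present values show that $\sum_i l_i+1\le n\le\sum_i l'_i-1$. We can therefore choose $y_i\in\frac13\mathbb Z\cap[l_i+\frac13,l'_i-\frac13]$ with sum $n$. □

LEMMA 11. *If there is a fork, then GVC$(C,D)$ has a thick instance.*

PROOF. Take four copies of the fork, indexed by $\mathbb Z_2^2$, and let $\gamma_1,\gamma_2,\gamma_3$ be the nonzero elements of this group. Join active leg $i$ of copy $\xi$ with active leg $i$ of copy $\xi+\gamma_i$. The two legs have the same type and share, so they form a strict convex edge.

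We obtain a connected simple graph $F$ of strict edges, with $|V(F)|+2$ edges. It has a cycle through three of the copies, and this cycle contains exactly three convex edges. Set $s^\circ=0$ on $F$.

Delete the passive legs with share zero. Replace each remaining passive leg, say at $u$, by an edge $e=uv$ to a new vertex $v$, keeping the share at $u$. All new vertices have cost $c_{\max}$.

—If the share is $d_1-d_2>0$ for some $d\in D$, give $e$ the type $d$, and let $v$ belong to a new clique with edges of type $d$. Set $s^\circ=1$ on the clique. Give both ends of each clique edge the share $m_d$ if $d$ is concave, and $a_d$ otherwise. These shares are positive, and the clique edges have penalty zero at $s^\circ$. Take the clique so large that the shares at each of its vertices sum to at least $c_{\max}$. By (2), $p_e(s^\circ)=0$.

—Otherwise, the share is $d_0-d_1$ for some $d\in D$ with $b_d\le c_{\max}$. Give $e$ the type $d$, let $v$ be a leaf, and set $s^\circ_v=-1$. By (3), $p_e(s^\circ)=0$ and $c(v)-\pi(v,e)\ge0$.

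The vector $s^\circ$ minimizes every term of (1). By Lemma 3, the core contains $F$, and so the instance is thick. □

For an integral price list, let $\mathcal R$ be the smallest subset of $\{0,\frac13,\frac23,\ldots,c_{\max}\}\times\{0,1,2,3\}$ that obeys the following rules. A rule is applied only when its result is in this range.

(R1) The set $\mathcal R$ contains $(r,0)$ for $r\in\Pi\cup\{0\}$. It contains $(r,1)$ if $a_d<r<b_d$ for some convex $d\in D$.

(R2) If $(r,j),(r',j')\in\mathcal R$, then $(r+r',j+j')\in\mathcal R$.

(R3) If $(r,j)\in\mathcal R$, $c\in C$, and $d\in D$ is concave with $a_d<c-r<b_d$, then $(r+a_d+b_d-c,\ j)\in\mathcal R$.

We can now state the classification.

THEOREM 12. *Let $(C,D)$ be a price list.*

(1) *If it has no fork, then GVC$(C,D)$ is polynomial.*

(2) *If it has a fork, then GVC$(C,D)$ is NP-hard, even when the degrees are bounded by a constant that depends on the list.*

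*An integral list has a fork if and only if $(c,3)\in\mathcal R$ for some $c\in C$. This can be tested in time polynomial in $c_{\max}$ and the length of the list.*

PROOF. Statements (1) and (2) follow from Theorem 7 and Lemmas 9–11.

Consider rooted trees with shares in $\frac13\mathbb Z$ that meet all the requirements of a cluster, except that the root has no cost and no equation. Associate with such a tree the pair $(r,j)$, where $r$ is the sum of the shares at the root and $j$ is the number of active legs.

Rule (R1) describes a root with at most one leg. Rule (R2) identifies the roots of two trees. Rule (R3) gives the root the cost $c$ and joins it to a new root by an edge of type $d$. Every such tree with $r\le c_{\max}$ and $j\le3$ is built by these operations. All intermediate pairs are in range, because shares are nonnegative. So $\mathcal R$ is exactly the set of pairs of these trees, and the criterion follows from Lemma 10. The range has $O(c_{\max}+1)$ elements, which gives the running time. □

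COROLLARY 13. *Suppose that $D$ has no concave type. Then GVC$(C,D)$ is NP-hard if there are $c\in C$ and a finite multiset of types from $D$, at least three of whose members are convex, such that*
$$\sum(d_1-d_2)<c<\sum(d_0-d_1),$$
*where the sums are over the multiset. Otherwise it is polynomial.*

PROOF. A fork is now a single vertex, and the types from which its legs take their shares form such a multiset. Conversely, given the multiset, there is $\theta\in(0,1)$ such that the shares $a_d+\theta(b_d-a_d)$ sum to $c$. Make the convex members active legs and the linear members passive legs, and apply Lemma 10. □

When convex and concave types are mixed, the answer can no longer be read from a single vertex.

*Example* 14. Let $C=\{4\}$. Let $D$ consist of a convex type with savings $0.9\le a'<b'\le1.1$, and a concave type with savings $a\in[1.6,1.8]$ and $b\in[2.2,2.4]$. Put $\eta=4-a-b$. We claim that there is a fork exactly when
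$$a'<1+k\eta/4<b'\quad\text{for some integer }k\ge0.\tag{6}$$

The shares at a vertex can sum to 4 in only three ways: four convex shares, two convex shares and one concave share, or two concave shares. A fork is therefore a single vertex with four convex shares ($k=0$), or a path of $k\ge1$ edges with two convex shares at each end. Summing the vertex equations shows that the four convex shares total $4+k\eta$, which gives (6).

Conversely, suppose that (6) holds. Take such a vertex or path, and give four active legs the share $y=1+k\eta/4$. If $k\geq1$, the vertex equations hold when the shares at the left ends of the edges form the arithmetic progression from $4-2y$ to $a+b-(4-2y)$ with difference $\eta$. Both ends of this progression lie in $(a,b)$. So we have a cluster, and Lemma 10 gives a fork.

For small $\eta>0$, take $b'=a'+\eta/8$ and move $a'$ from 1 to 1.05. The problem alternates between polynomial and NP-hard $\Theta(1/\eta)$ times.

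## 4. *The Complexity of the Classification*

In Example 14, the shares along a path behave like a counter. We now use this to show that the criterion of Theorem 12 is hard to test when the prices are written in binary.

An input to the BOUNDED COUNTER PROBLEM consists of a set $Q$ of states, two states $q_0,q_f\in Q$, an integer $B\ge1$, and a set of transitions $(q,\delta,q')$ with $\delta$ an integer and $|\delta|\le B$. Numbers are written in binary. The question is whether there is a walk from $q_0$ to $q_f$ along which all partial sums of the $\delta$'s lie in $[0,B]$ and the total sum is zero.

THEOREM 15 [FEARNLEY AND JURDZIŃSKI 2015]. *The* BOUNDED COUNTER PROBLEM *is PSPACE-complete.*

Their formulation also allows inequality tests and an arbitrary final value. Both are simulated by additional transitions.

Transitions are directed, whereas the edges of a fork are not. We first force the direction by means of offsets. Given an input, let $Y=10B$. Construct a directed multigraph in which each node $i$ has an offset $o_i$ and a width $w_i$:

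| node | offset | width |
|---|---|---|
| start, end | $0$ | $1$ |
| $q^-$, for $q\in Q$ | $-Y$ | $Y+1$ |
| $q^+$, for $q\in Q$ | $Y-2B$ | $Y+1$ |

There are arcs with label 0 from start to $q_0^-$, from $q^-$ to $q^+$ for every $q$, and from $q_f^+$ to end. For every transition $(q,\delta,q')$ there is an arc with label $\delta$ from $q^+$ to $q'^-$. For an arc $\tau$ from $i$ to $j$ with label $\delta$, let $h_\tau=o_j-o_i+2\delta$.

A *trace* is a sequence $(i_0,z_0),\ldots,(i_k,z_k)$ of nodes and real numbers with the following properties.

—The node $i_0$ is start, the node $i_k$ is end, and neither occurs elsewhere in the sequence.

—For every $l$, $|z_l|<w_{i_l}$.

—For every $l<k$, there is an arc $\tau$ between $i_l$ and $i_{l+1}$, *in either direction*, such that $z_{l+1}=z_l+h_\tau$.

LEMMA 16. *A trace exists if and only if the answer to the* BOUNDED COUNTER PROBLEM *is yes. In this case there is a trace with $z_0=z_k=0$.*

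PROOF. Given a valid walk, follow the corresponding arcs. At node $i$ put $z=o_i+2n$, where $n\in[0,B]$ is the current partial sum. This is a trace with $z_0=z_k=0$.

Conversely, take a trace, and note that $|z_0|<1$. We show by induction that it uses its arcs in the forward direction. As long as it has done so, $z_l=o_{i_l}+2n_l+z_0$, where $n_l$ is the sum of the labels used so far. At a node $q^-$, the inequality $z_l>-Y-1$ gives $n_l\ge0$. At a node $q^+$, the inequality $z_l<Y+1$ gives $n_l\le B$. It follows that $0\le n_l\le B$ at the nodes $q^+$, and $0\le n_l\le2B$ at the nodes $q^-$.

At a node $q^-$ we thus have $z_l\le-Y+4B+1$. An arc entering it from a node other than start has $h_\tau\le-2Y+4B$. Using this arc backward would give $z_{l+1}\le-3Y+8B+1<-Y-1$, which is impossible. The arc from start cannot be used backward, by the definition of a trace.

At a node $q^+$ we have $z_l\ge Y-2B-1$, and the only entering arc has $h_\tau=2Y-2B$. Using it backward would give $z_{l+1}\ge3Y-4B-1>Y+1$, which is also impossible.

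So the trace describes a walk from $q_0$ to $q_f$ with partial sums in $[0,B]$. Finally, $|2n_k+z_0|<1$ gives $n_k=0$. □

We now encode the nodes in the digits of the prices, as in the usual reductions to SUBSET SUM. Number the nodes $1,\ldots,n$, and let
$$A=4^{n+2},\qquad U=1+7\max_iw_i+\max_\tau|h_\tau|,\qquad m_i=U(2A+4^i),\qquad\beta=15UA.$$
Let $C=\{\beta\}$. The set $D$ consists of the following types, all with $d_2=0$.

—For every node $i$ there is a *node type* with savings $m_i-w_i$ and $m_i+w_i$. It is convex for start and concave for every other node.

—For every arc $\tau$ from $i$ to $j$ there is a linear type with saving $\beta-m_i-m_j+h_\tau$.

—There is one more linear type, the *center type*, with saving $\beta-3m_{\rm end}$.

This list can be computed in polynomial time.

LEMMA 17. *The list has a fork if and only if a trace exists.*

PROOF. Consider a vertex of a cluster. Attribute each of its shares to a type; for a passive leg, choose a type from which its share arises. A share of node type $i$ is within $w_i$ of $m_i$, and so is at least $2UA$. Hence the vertex has $t\le7$ such shares. Let their types be $j_1,\ldots,j_t$, and let $X=\sum_l4^{j_l}<A/2$.

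Every linear saving exceeds $8UA>\beta/2$, so the vertex has at most one linear share. The widths and $h_\tau$ contribute less than $U$ in absolute value to the vertex equation, and all its other terms are multiples of $U$. Therefore $2At+X$ equals

—$15A$, if there is no linear share;

—$4A+4^i+4^j$, if the linear share belongs to an arc from $i$ to $j$;

—$6A+3\cdot4^{\rm end}$, if the linear share is of the center type.

The first case is impossible modulo $2A$. In the other two cases $t=2$ and $t=3$, respectively, and no carries occur when $X$ is summed in base 4. So there are just two kinds of vertices. An *arc vertex* has the linear share of an arc and one share for each end of that arc. A *center vertex* has the center share and three shares of type end.

Suppose that there is a fork. The paths from its three active legs meet at a vertex $x$ with at least three shares of node types, so $x$ is a center vertex. Follow the path from one active leg toward $x$, and stop at the first edge of type end. Let $i_0,\ldots,i_k$ be the types of the leg and of the edges passed. Write $m_{i_l}+z_l$ for the share of the $l$th of them at its end nearer to $x$. Then $|z_l|<w_{i_l}$. Only $i_0$ is start, since the edges of a fork are concave.

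For $l<k$, the vertex between the $l$th and the $(l+1)$st of them has a share of type $i_l\neq{\rm end}$. So it is the arc vertex of an arc $\tau$ between $i_l$ and $i_{l+1}$. Its equation is
$$(m_{i_l}+z_l)+(m_{i_{l+1}}-z_{l+1})+(\beta-m_{i_l}-m_{i_{l+1}}+h_\tau)=\beta,$$
that is, $z_{l+1}=z_l+h_\tau$. We have obtained a trace.

Conversely, if a trace exists, then by Lemma 16 there is one with $z_0=z_k=0$. By the same equation, it defines a path of arc vertices that starts with an active leg and ends with an edge of type end whose shares are both $m_{\rm end}$. Three copies of this path, ending at a common center vertex, form a fork. □

Dividing all prices by $\beta$ does not affect the existence of a fork. Theorems 12 and 15 and Lemmas 16 and 17 therefore give the following result.

THEOREM 18. *Deciding whether a price list written in binary has a fork is PSPACE-hard, even if $C=\{1\}$ and $D$ has only one convex type. Consequently, if P $\ne$ NP, then it is PSPACE-hard to decide from $(C,D)$ whether GVC$(C,D)$ is polynomial.*

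## 5. *Concluding Remarks*

For every price list, and on every class closed under lifts, the same algorithm accounts for all the polynomial cases of GVC unless P = NP. It solves the relaxation and then handles one cycle in each component of the core. Although this algorithm is simple, the set of price lists whose instances are all thin is complicated. By Theorem 18, neither this set nor its complement is in NP unless NP = PSPACE.

We have not determined the exact complexity of the fork criterion for binary prices. It is PSPACE-hard, and after clearing denominators Theorem 12 decides it in exponential time. Rules (R1)–(R3) describe a bounded counter with branching, and Mazowiecki and Pilipczuk [2019] noted the same gap for reachability in such systems. It would also be interesting to classify price lists for hypergraphs, where the half-integral relaxation used here is in general not available.
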